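# Trimming Joint Samples of Multiple Networks into Exact Samples of the Ground Truth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When several Online Social Networks (OSNs) are sampled and merged, people and friendships that appear in more than one network are over-represented. This paper asks when the merged crawl can be trimmed so that it is distributed exactly as a sample of the ground truth, the union of the networks. We assume that accounts are crawled independently at known rates, that only edges between crawled accounts are seen, that matching is accurate, and that the ground truth has maximum degree at most $\Delta$. The target sample keeps each person with probability $s>0$ and each edge between kept persons with probability $t>0$.

For two networks and $\Delta\ge2$, we determine exactly which pairs of crawling rates allow this for some $s$ and $t$. For $g\ge2$ networks crawled at a common rate $p$, with $s\le p$ and $t\le1/(\Delta+3)$, we determine the largest fraction of accounts that may be missed, up to a factor $1+O(1/\Delta)$ uniform in $g$. It is asymptotic to $1/(e\Delta)$ for fixed $g$ and to $0.278\ldots/\Delta$ for $g\ge\Delta$. Beyond the threshold, the worst-case total variation error of every procedure tends to 1.

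## 1. INTRODUCTION

Each OSN records only part of a person's social life, so it is natural to crawl several OSNs and merge the results. Shuai, Yang, Shen, Yu and Chen [1] proposed QMSampler for this purpose. It chooses how many nodes to draw from each network, trims oversampled networks, and releases a graph. Its guarantee concerns the means of node attributes, degrees and clustering coefficients.

A released graph, however, will be used for analyses that its publisher did not foresee. The strongest guarantee is that the *whole graph* has the distribution of a sample drawn directly from the ground truth. Any method valid for such a sample would then apply unchanged. We ask how much of each network must be crawled before trimming can provide this guarantee. There are two difficulties.

**Hidden Overlap of Nodes.** An unmatched account may belong to a person with one account, or to a person whose other accounts were missed. The two cases look alike, so the correction must be made by discarding matched persons. This works once half of every network has been crawled.

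**Hidden Overlap of Edges.** A missed account hides all its edges at once. The corrections for different edges therefore interact, and together they may require negative probabilities. We show that this obstruction is governed by independence polynomials at negative arguments, which also govern the Lovász Local Lemma.

Under the assumptions in the abstract, made precise in Definition 1, the contributions are as follows.

- For two networks and $\Delta\ge2$, we find the exact region of feasible crawling rates (Theorem 2). At a common rate $p$, the threshold has a closed form and is the same for all $0<s\le p$ and $0<t\le1/(\Delta+3)$ (Corollary 3). For $\Delta=100$, about 99.63% of each network must be crawled, however small the positive rates $s$ and $t$ are.
- For $g\ge2$ networks at a common rate, $\Delta\ge3$, and the same range of $s$ and $t$, we find the threshold asymptotically, including its dependence on $g$. For all $t<1$, we find it within a factor $2e(\Delta+1)$ (Theorem 4).
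- Whenever exact trimming is impossible, every procedure has total variation error close to 1 on some large instance, even if it knows the network sizes (Theorem 1).

Section 2 reviews related work. Section 3 reduces trimming to a positivity problem, and Section 4 derives the thresholds. Section 5 gives numerical values, and Section 6 concludes.

## 2. RELATED WORK

Karp, Luby and Madras [2] correct for overlap in a union of sets by membership queries, which are unavailable here. Inverting a sampling operator to obtain a unique unbiased estimator goes back to Goodman [3]. The closest earlier result is due to Cohen and Kaplan [4, Section 6]. They show that independent samples of two sets need not admit a nonnegative unbiased estimator of membership in the union. The two-network obstruction in Lemma 3 is theirs, and we regard that lemma as background. To our knowledge, the corresponding problem for the distribution of a whole graph has not been studied.

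Shearer [5] found the positivity threshold $(\Delta-1)^{\Delta-1}/\Delta^\Delta$ for independence polynomials of bounded-degree graphs, and Scott and Sokal [6] developed the theory for repulsive lattice gases. Galvin et al. [7] and Bencs and Buys [8] treated hypergraphs. We borrow ratio induction and extremal trees from this literature, and the telescoping of constraints from Weitz [9] and [8]. The hypergraph theorems do not yield our thresholds. They do not cover the weights greater than 1 that discarded edges produce, and even without those weights they give a bound of order $1/(2^g\Delta)$. Finally, the separation argument in Theorem 1 follows Blackwell's comparison of experiments [10].

## 3. EXACT TRIMMING

### 3.1 The Unique Candidate Rule

An *instance* $Y=(G_1,\dots,G_g)$, with $g\ge2$, consists of finite simple graphs whose nodes are persons. Its *ground truth* $M(Y)=G_1\cup\dots\cup G_g$ is required to have maximum degree at most $\Delta$. A person $u$ of $G_i$ has an *account* $u_i$, and $A(Y)$ is the set of all accounts. For $C\subseteq A(Y)$, let $Y[C]$ be the instance in which each network is induced on its accounts in $C$. Write $Y-D=Y[A(Y)\setminus D]$.

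**Definition 1.** Fix rates $p_1,\dots,p_g,s,t\in(0,1]$, and put $q_i=1-p_i$.

- The *crawl* of $Y$ is $X=Y[C]$, where each account of $G_i$ enters $C$ independently with probability $p_i$. Thus the crawl shows which crawled accounts have the same owner.
- The *target sample* keeps each person of $M(Y)$ with probability $s$, and then each edge between kept persons with probability $t$, all independently. Its distribution is $T(\cdot\mid Y)$.
- A *rule* is any randomized map from crawls to finite graphs. It is *exact* if, for every instance $Y$, applying it to the crawl of $Y$ gives the distribution $T(\cdot\mid Y)$.

For an account $a$ of $G_i$, write $p_a=p_i$ and $q_a=q_i$. Given real numbers $x_a$, define an operator on functions of instances by
$$(L_xf)(Y)=\sum_{C\subseteq A(Y)}\ \prod_{a\in C}x_a\prod_{a\in A(Y)\setminus C}(1-x_a)\ f(Y[C]).$$

**Lemma 1.** *An exact rule exists if and only if*
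$$K(H\mid X):=\prod_{a\in A(X)}p_a^{-1}\sum_{D\subseteq A(X)}\ \prod_{a\in D}(-q_a)\ T(H\mid X-D)\tag{1}$$
*is nonnegative for all $H$ and $X$. In that case $K$ is the unique exact rule, and it outputs only subgraphs of $M(X)$. Moreover, for all $Y$, $H$ and $B\subseteq A(Y)$,*
$$\sum_{D\subseteq B}\ \prod_{a\in D}(-q_a)\ T(H\mid Y-D)\ge0.\tag{2}$$

**Proof.** For parameters in $[0,1]$, two successive subsamplings give $L_xL_{x'}=L_{xx'}$. This is a polynomial identity, so it holds for all real parameters. A rule $K'$ is exact when $L_pK'=T$, which is therefore equivalent to $K'=L_{1/p}T=K$. We have $\sum_HK(H\mid X)=1$ because $L_x$ preserves constants. Each $T(\cdot\mid X-D)$ is supported on subgraphs of $M(X)$.

For (2), take $x_a=1/p_a$ on $B$ and $x_a=1$ elsewhere. Then $L_xT=L_{xp}K\ge0$, since every $x_ap_a$ lies in $[0,1]$. □

We next factor (1). Assume $t<1$ and put $\lambda=1/(1-t)$. Fix a subgraph $H=(W,F)$ of $M(X)$. Let $A_W$ be the set of accounts in $X$ of the persons in $W$, and let $E_W$ be the set of edges of $M(X)$ inside $W$.

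A *clause* is a list of disjoint sets of accounts, called *terms*, together with a *penalty*. It *fails* under $D\subseteq A_W$ if $D$ meets all its terms. We use two kinds of clauses.

- A person $u\in W$ has one term $\{u_i\}$ for each of her accounts in $X$. The penalty is 0.
- An edge $uv\in E_W$ has one term $\{u_i,v_i\}$ for each network of $X$ containing it. The penalty is 0 if $uv\in F$, and $\lambda$ otherwise.

Define
$$Z=\sum_{D\subseteq A_W}\ \prod_{a\in D}(-q_a)\prod_{c\text{ fails under }D}\operatorname{penalty}(c),\qquad w(u)=1-\prod_{i:\,u_i\in A(X)}\Big(-\frac{q_i}{p_i}\Big).\tag{3}$$

**Lemma 2.** *With the last product taken over the persons of $X$ outside $W$,*
$$K(H\mid X)=Z\cdot s^{|W|}t^{|F|}(1-t)^{|E_W\setminus F|}\prod_{a\in A_W}p_a^{-1}\prod_{u\notin W}\big(1-s\,w(u)\big).$$

**Proof.** A person or edge is absent from $M(X-D)$ exactly when its clause fails. Hence $T(H\mid X-D)$ is a product of the following factors. A person of $W$ contributes $s$ if present and 0 if absent. An edge of $F$ contributes $t$ or 0, respectively, and an edge of $E_W\setminus F$ contributes $1-t$ or 1. A person outside $W$ contributes $1-s$ or 1.

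The accounts of a person $u\notin W$ occur in no other factor. Summing over them in (1) gives $1-s\,w(u)$. The remaining sum gives the other factors. □

### 3.2 Trimming Nodes

**Lemma 3.** *If $p_i+p_j\ge1$ for all $i\ne j$ and $s\le\min_ip_i$, then always $0\le s\,w(u)\le1$. For $\Delta=0$, these conditions are necessary and sufficient for an exact rule.*

**Proof.** Put $r_i=q_i/p_i$. The pair condition says that $r_ir_j\le1$. A product of an even number of distinct $r_i$ is then at most 1, and a product of an odd number is at most $\max_ir_i$. Thus $0\le w(u)\le1+\max_ir_i=1/\min_ip_i$.

Without edges, $K$ keeps each person independently with probability $s\,w(u)$. Persons with one and two accounts show that the conditions are necessary. □

**Example 1.** Let $\Delta=0$ and $p_1=\dots=p_g=s=1/2$. The exact rule keeps a person precisely when an odd number of her accounts were crawled.

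Under the conditions of Lemma 3, the existence of an exact rule for general $\Delta$ follows from Lemma 2 once we show that $Z\ge0$.

### 3.3 Trimming Edges

Suppose that every edge of $M(Y)$ lies in exactly two networks and that no person is isolated. The *conflict graph* has node set $A(Y)$. For each edge $uv$ in networks $i$ and $j$, it joins each of $u_i,v_i$ to each of $u_j,v_j$. For $B\subseteq A(Y)$, let
$$I(B)=\sum_{D\subseteq B,\ D\text{ independent}}\ \prod_{a\in D}(-q_a).$$

**Lemma 4.** *If an exact rule exists, then:*

*(a) $I(B)\ge0$ for every such $Y$ and $B$;*

*(b) $q_j\le p_i(1-t)^\Delta$ for all $i\ne j$.*

**Proof.** For (a), apply (2) with $H=M(Y)$. The probability $T(H\mid Y-D)$ is a positive constant if $D$ is independent, and 0 otherwise.

For (b), let $u$ be an isolated node of $G_i$ and the center of a star with $\Delta$ leaves in $G_j$. Let $H$ contain all these persons and no edges, and take $B=\{u_i,u_j\}$. After division by $s^{\Delta+1}$, inequality (2) reads $(1-q_i)(1-t)^\Delta-q_j\ge0$. □

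In particular, for $\Delta\ge1$, an exact *induced* sample ($t=1$) requires a complete crawl. If $q_j>0$, then necessarily $t\le\ln(1/q_j)/\Delta$.

### 3.4 Approximate Trimming

A small negative value in (1) might seem harmless. The following theorem shows that it rules out even a rough approximation of the target distribution.

**Theorem 1.** *Fix $g$, $\Delta$ and rates for which no exact rule exists. There are constants $n_0,c>0$ such that, for every rule and every $k\ge1$, some instance with at most $kn_0$ persons has total variation distance at least*
$$1-3(kn_0+1)^ge^{-ck}$$
*between the output and the target sample. This holds even if the rule is told the number of nodes in each network.*

**Proof.** Choose $X_0$ on which (1) takes a negative value, and let $n_0$ be its number of persons. Let $\mathcal Y$ be the family of instances $X_0[C]$, and let $\mathcal H$ be the set of graphs on subsets of these persons.

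The output distributions of rules from $\mathcal Y$ to $\mathcal H$ form a compact convex set of arrays indexed by $\mathcal Y\times\mathcal H$. The array $T$ is outside this set, because the inversion in Lemma 1 at $X_0$ uses only $\mathcal Y$. By separation and rescaling, there are $\phi:\mathcal Y\times\mathcal H\to[0,1]$ and $\delta>0$ with the following property. If $Y$ is uniform on $\mathcal Y$, $X$ is its crawl, and $H$ is its target sample, then
$$\mathbb E\,\phi(Y,H)=\mathbb E\,\psi(X)+3\delta,\qquad\text{where }\psi(X)=\max_{h\in\mathcal H}\mathbb E[\phi(Y,h)\mid X].$$

Take the union of independent copies $Y_1,\dots,Y_k$ on disjoint sets of persons. For an output graph, let $H_j$ be its restriction to the $j$th set. Consider the event
$$\frac1k\sum_j\phi(Y_j,H_j)>\mathbb E\psi+2\delta.$$
By Hoeffding's inequality, it has probability at least $1-e^{-2\delta^2k}$ for the target sample.

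Now consider a rule that is not told the sizes. Conditional on the crawls $X_j$ and the output, the $Y_j$ are independent, and $\phi(Y_j,H_j)$ has mean at most $\psi(X_j)$. Apply Hoeffding's inequality once conditionally, and once to the independent variables $\psi(X_j)$. The event has probability at most $2e^{-2\delta^2k}$.

A rule that is told the sizes selects one of at most $(kn_0+1)^g$ such rules, so its probability is at most that many times this bound. Averaging over the instance proves the claim with $c=2\delta^2$. □

## 4. SAMPLING THRESHOLDS

### 4.1 Two Networks

**Theorem 2.** *Let $g=2$ and $\Delta\ge2$. An exact rule exists for some $s,t>0$ if and only if there are $\rho_1,\rho_2>0$ with $\rho_1\rho_2\le1/2$ such that*
$$q_1\le\frac{\rho_1}{(1+\rho_1+\rho_2)(1+\rho_2)^{\Delta-1}},\qquad q_2\le\frac{\rho_2}{(1+\rho_1+\rho_2)(1+\rho_1)^{\Delta-1}}.\tag{4}$$
*In that case, one exists whenever*
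$$0<s\le\min(p_1,p_2),\qquad 0<t\le\frac{\min(\rho_1,\rho_2)}{(1+\rho_1)(1+\rho_2)}.$$

**Proof.** *Necessity.* If $q_2=0$, then (4) holds with $\rho_1$ large and $\rho_2$ sufficiently small. The case $q_1=0$ is symmetric. Assume therefore that $q_1,q_2>0$.

Let $\mathcal T_k$ be the complete $(\Delta-1)$-ary tree of height $k$. Take $G_1=G_2$ to be two copies of $\mathcal T_k$ with their roots joined. The conflicts are $u_1u_2$ for each person $u$, and $u_1v_2$ and $u_2v_1$ for each edge $uv$.

Let $I_k$ be the value of $I$ on the accounts of one copy of $\mathcal T_k$. Let $J_k$ be its value without the two root accounts. Then $J_0=1$ and $J_{k+1}=I_k^{\Delta-1}$. When $J_k>0$, let $-x_{i,k}J_k$ be the total contribution to $I_k$ of the sets containing the root's account in $G_i$. In particular, $x_{i,0}=q_i$.

Suppose that $J_k,x_{1,k},x_{2,k}>0$. Lemma 4(a), applied to one copy and to both copies, gives
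$$I_k=J_k(1-x_{1,k}-x_{2,k})\ge0,\qquad J_k^2\big((1-x_{1,k}-x_{2,k})^2-2x_{1,k}x_{2,k}\big)\ge0.$$
Hence $1-x_{1,k}-x_{2,k}>0$ and $J_{k+1}>0$. Moreover, the numbers $\rho_{i,k}=x_{i,k}/(1-x_{1,k}-x_{2,k})$ satisfy $\rho_{1,k}\rho_{2,k}\le1/2$.

Choosing the root's account in one network excludes each child's account in the other network. Therefore
$$x_{1,k+1}=q_1(1+\rho_{2,k})^{\Delta-1},\qquad x_{2,k+1}=q_2(1+\rho_{1,k})^{\Delta-1},\tag{5}$$
and the argument applies to every $k$.

The recursion is monotone and $x_{i,1}\ge x_{i,0}$, so both sequences $\rho_{i,k}$ are nondecreasing. They are bounded because $\rho_{i,k}\ge q_i$ and their product is at most $1/2$. Since $x_{i,k}=\rho_{i,k}/(1+\rho_{1,k}+\rho_{2,k})$, their limits satisfy (4).

*Sufficiency.* Put
$$y_i=\frac{\rho_i}{1+\rho_1+\rho_2},\qquad b_1=1+\rho_2,\qquad b_2=1+\rho_1.$$
Condition (4) says that $q_i\le y_ib_i^{1-\Delta}$. In particular $q_1+q_2<1$, so Lemma 3 applies and it suffices to prove $Z\ge0$. The bound on $t$ gives
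$$\lambda\le(1-tb_2)^{-1}\le b_1,\qquad\lambda\le(1-tb_1)^{-1}\le b_2.\tag{6}$$

In a nonzero summand of $Z$, each person $u$ has one of three states. In state 0, none of her accounts is in $D$. In state $i\in\{1,2\}$, only $u_i$ is in $D$. The states have weights $1,-z_1(u),-z_2(u)$, where $z_i(u)=q_i$ if $u$ has two crawled accounts and $z_i(u)=0$ otherwise. An edge lying only in network $i$ fails when an endpoint has state $i$. An edge lying in both networks fails when its endpoints have states 1 and 2.

Consider more generally any finite graph with edges of these three types, penalties in $\{0,\lambda\}$, and arbitrary numbers $z_i(u)$. Call this system *admissible* if
$$0\le z_i(u)<y_i\,b_i^{\,1-\deg u}\qquad\text{for all }u,i.$$
Let $Z_j(u)$ be the sum over configurations with $u$ in state $j$, omitting the weight of $u$ itself. We prove by induction on the number of persons that every admissible system satisfies
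$$Z>0,\qquad Z_0(u)>0,\qquad0\le Z_i(u)/Z_0(u)\le b_i^{\deg u}\quad(i=1,2).\tag{7}$$

The empty system has $Z=1$. In a nonempty system, fix the state of a person $u$ and remove her. An edge $uv$ with penalty $\theta$ has the following effect.

| Edge $uv$ lies in | $u$ in state 0 | $u$ in state 1 |
|---|---|---|
| network 1 only | $z_1(v)$ is multiplied by $\theta$ | the whole sum is multiplied by $\theta$ |
| network 2 only | $z_2(v)$ is multiplied by $\theta$ | $z_2(v)$ is multiplied by $\theta$ |
| both networks | none | $z_2(v)$ is multiplied by $\theta$ |

Pass from the state-0 column to the state-1 column one neighbor at a time. Each neighbor has lost one degree, and $\theta\le\min(b_1,b_2)$ by (6). Thus all the systems encountered, with constant multipliers set aside, are admissible. Their sums are positive by induction. In particular, $Z_0(u)>0$.

Consider the step at $v$. The quantities $Z_j(v)$ do not depend on the weights of $v$, so they are the same before and after this step. Using the original weights of $v$, put $\xi_j=z_j(v)Z_j(v)/Z_0(v)$. As $v$ has lost one degree, (7) gives $0\le\xi_j<y_j$. Consequently,
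$$\frac{\xi_j}{1-\xi_1-\xi_2}\le\rho_j.$$

The step contributes a nonnegative factor to $Z_1(u)/Z_0(u)$. For an edge only in network 2, the factor is 1. For an edge in both networks, it is
$$\frac{1-\xi_1-\theta\xi_2}{1-\xi_1-\xi_2}\le1+\rho_2=b_1.$$
For an edge only in network 1, it is 0 if $\theta=0$. If $\theta=\lambda$, it is
$$\frac{\lambda(1-\xi_1-\xi_2)}{1-\lambda\xi_1-\xi_2}=\Big(1-t\,\frac{1-\xi_2}{1-\xi_1-\xi_2}\Big)^{-1}\le(1-tb_2)^{-1}\le b_1.$$
This proves the ratio bound for $i=1$, and the case $i=2$ is symmetric. Finally,
$$\frac Z{Z_0(u)}=1-\sum_{i=1}^2z_i(u)\frac{Z_i(u)}{Z_0(u)}>1-y_1b_1-y_2b_2=\frac{1-2\rho_1\rho_2}{1+\rho_1+\rho_2}\ge0,$$
which completes the induction.

The system in (3) is admissible when each $q_i$ is replaced by $(1-\delta)q_i$ with $0<\delta<1$. Letting $\delta\to0$ gives $Z\ge0$. □

### 4.2 Size-Constrained and Time-Constrained Sampling

We first find the smallest crawl when both networks are sampled in proportion to their sizes.

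**Corollary 3.** *Let $g=2$, $\Delta\ge2$, $p_1=p_2=p$, $0<s\le p$ and $0<t\le1/(\Delta+3)$. An exact rule exists if and only if*
$$1-p\le q_\Delta^*:=\frac{\rho}{(1+2\rho)(1+\rho)^{\Delta-1}},\qquad\text{where }\rho=\frac2{\Delta-2+\sqrt{\Delta^2+4\Delta-4}}.$$

**Proof.** With equal rates, recursion (5) gives $\rho_1=\rho_2$. The common right-hand side of (4) is maximized at the positive root of $2(\Delta-1)\rho^2+(\Delta-2)\rho=1$, which is the stated $\rho$. This proves necessity.

This root satisfies $1/\Delta<\rho\le1/\sqrt2$. Hence $\rho/(1+\rho)^2\ge\Delta/(\Delta+1)^2\ge1/(\Delta+3)$, and Theorem 2 gives sufficiency. □

In the time-constrained scenario of [1], bandwidth makes the rates unequal. Oversampling never harms exact trimming, since surplus accounts can be discarded at random. It may even be required. Condition (4) gives $p_1\ge1/(1+\rho_1)$, and hence
$$q_2\le p_1^{\Delta-1}.$$
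Thus a slowly crawled network forces an almost complete crawl of the other. If the other network is crawled completely, any $p_1>0$ suffices for small enough $s$ and $t$.

### 4.3 Three and More Networks

**Theorem 4.** *Let $g\ge2$ and $\Delta\ge3$. Suppose that all networks are crawled at rate $p=1-q$, and let $0<s\le p$. Put $m=\min(g,\Delta)$, and define $\hat q>0$ by*
$$\Delta\,\hat q\,e^{1+m\hat q}=1.$$

*(a) For $0<t\le1/(\Delta+3)$, an exact rule exists if $q\le e^{-16/\Delta}\hat q$, and none exists if $q>e^{3/\Delta}\hat q$.*

*(b) For $0<t<1$, an exact rule exists if $q\le(1-t)^\Delta/(2e(\Delta+1))$, and none exists if $q>(1-t)^\Delta$.*

**Proof.** *Necessity.* Part (b) follows from Lemma 4(b). For (a), assume that an exact rule exists and that $q>0$.

Take a complete $(\Delta-1)$-ary tree of arbitrary positive height. Working down from the root, give each node $u$ a color $c(u)\in\{1,\dots,g\}$ different from its parent's color. For each non-leaf $u$, choose a set $L(u)$ of $m-2$ colors avoiding the colors of $u$ and its parent, and use each of them on a child of $u$. Place each edge $uv$ in networks $c(u)$ and $c(v)$.

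Let $B$ consist of all accounts $u_{c(u)}$ and all accounts $u_j$ with $j\in L(u)$. If $v$ is a child of $u$, then $v_{c(u)}\notin B$. The conflict graph on $B$ is therefore the tree with $m-2$ pendant nodes attached to each non-leaf.

Let $I_k$ be the value of $I$ on a subtree of height $k$ with its pendant nodes, and let $J_k$ be the value after its root is removed. Then $J_0=1$, $I_0=1-q$, and
$$J_{k+1}=(1-q)^{m-2}I_k^{\Delta-1},\qquad I_{k+1}=J_{k+1}-qJ_k^{\Delta-1}.$$
Lemma 4(a) gives $I_k\ge0$ for all $k$. Thus $J_{k+1}\ge qJ_k^{\Delta-1}$, so all $J_k$, and hence all $I_k$, are positive. The numbers $x_k=1-I_k/J_k<1$ satisfy
$$x_0=q,\qquad x_{k+1}(1-x_k)^{\Delta-1}=q(1-q)^{2-m}.$$
They increase to a limit, and so
$$qe^{(m-2)q}\le q(1-q)^{2-m}\le\max_{0\le x\le1}x(1-x)^{\Delta-1}\le\frac1{e(\Delta-1)}.$$
It follows that
$$\Delta qe^{1+mq}\le\frac\Delta{\Delta-1}e^{2q}\le\exp\Big(\frac{1+2/e}{\Delta-1}\Big)\le e^{3/\Delta},$$
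which implies $q\le e^{3/\Delta}\hat q$.

*Sufficiency: the common induction.* In both parts $q<1/2$, so by Lemma 3 it suffices to show that $Z>0$ in (3).

A *reduced system* is obtained from (3) by repeatedly removing accounts. When an account $a$ is removed, each clause containing it is changed in one of two ways:

- $(+)$ delete $a$ from its term, which corresponds to $a\notin D$;
- $(-)$ delete that whole term, which corresponds to $a\in D$.

Different clauses may make different choices. An empty term is never met, whereas a clause without terms always fails. A system is *proper* if every clause with penalty 0 has a term. Improper systems have $Z=0$, and the original system is proper.

Let $S_a^+$ and $S_a^-$ be the systems obtained from $S$ by making the same choice in every clause containing $a$. Then $Z(S)=Z(S_a^+)-qZ(S_a^-)$. Fix $0<\rho\le1/3$, to be chosen below, and put $\varepsilon=(1+\rho)^2-1<1$. We prove by induction on the number of accounts that every proper reduced system satisfies
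$$Z(S)>0,\qquad0\le R_a(S):=\frac{qZ(S_a^-)}{Z(S_a^+)}\le\frac\rho{1+\rho}\quad\text{for all }a.\tag{8}$$
A proper system without accounts has $Z\ge1$. Otherwise $S_a^+$ is proper and $Z(S)=Z(S_a^+)(1-R_a)$, so only the bounds on $R_a$ need proof.

For a smaller proper system $S'$, let $\mu_{S'}$ be the signed measure on sets $D$ given by the summands of $Z(S')$ divided by $Z(S')$. By induction, every account $b$ satisfies
$$\mu_{S'}(b\notin D)=\frac1{1-R_b(S')}\in[1,1+\rho],\qquad|\mu_{S'}(b\in D)|\le\rho.$$
Fixing whether $b\in D$ gives another reduced system, and an improper one contributes zero. These bounds can therefore be multiplied by the chain rule. Split the event that $\{b,b'\}$ is met into the cases $b\in D$ and $b\notin D,\ b'\in D$. For any $\ell$ disjoint terms, this gives
$$|\mu_{S'}(\text{all }\ell\text{ terms are met})|\le\big(\rho+(1+\rho)\rho\big)^\ell=\varepsilon^\ell.\tag{9}$$

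If $S_a^-$ is improper, then $R_a=0$. Otherwise, change $S_a^+$ into $S_a^-$ one clause at a time. All intermediate systems are proper and smaller than $S$. Hence $R_a=q\prod_cf_c$, where $f_c>0$ is the ratio of the sums after and before the change of clause $c$.

Let $S'$ be the system just before this change. Suppose that $c$ has penalty $\theta$, that its term containing $a$ in $S$ is $\tau$, and that it has $\ell$ other terms. Then
$$f_c=1+(\theta-1)\,\mu_{S'}(\tau\setminus\{a\}\text{ is not met and all }\ell\text{ other terms are met}).$$
If $\theta=0$, then $\ell\ge1$. The condition on $\tau\setminus\{a\}$ can then be dropped, since the additional configurations have weight zero. The chain rule and (9) give
$$f_c\le\begin{cases}1+\rho&\text{for a person clause},\\ 1+\varepsilon^\ell&\text{for an edge clause with }\theta=0,\\ 1+(\lambda-1)(1+\rho)\varepsilon^\ell&\text{for an edge clause with }\theta=\lambda.\end{cases}\tag{10}$$
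An account occurs in at most one person clause and at most $\Delta$ edge clauses.

*Sufficiency in (b).* Take $\rho=1/(2\Delta+2)$. Every edge factor is at most $\lambda(1+\rho)^2$, so
$$\frac{1+\rho}\rho R_a\le\frac{q\lambda^\Delta(1+\rho)^{2\Delta+2}}\rho\le2e(\Delta+1)q\lambda^\Delta\le1.$$
This proves (8).

*Sufficiency in (a).* Take $\rho=1/\Delta$. The bound on $t$ gives $(\lambda-1)(1+\rho)\le\rho$. Also $\varepsilon\le7/(3\Delta)$, so
$$\omega:=(1+\rho)^2(1+\varepsilon^2)^\Delta\le e^{8/\Delta}.$$
By (10), an edge clause with at least three terms has factor at most $1+\varepsilon^2$, and any edge clause has factor at most $(1+\rho)^2$. The derivation of (10) applies equally to an account $b$ of a smaller proper system $S'$. Thus
$$(1+\rho)R_b(S')\le q\omega(1+\rho)^{2k}\le q\omega(1+7k/\Delta),\tag{11}$$
where $k\le\Delta$ counts the edge clauses of $S'$ that contain $b$ and have at most two terms. The last step uses $e^{2x}\le1+7x$ on $[0,1]$.

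Let $u$ be the owner of $a$. Every edge factor in $R_a$ is at most $1+\rho$ or $1+\varepsilon^2$, except possibly for clauses with penalty 0 and exactly two terms. For such a clause, the other term is a subset of some $\{u_j,v_j\}$, and $f_c=\mu_{S'}(\text{that term is not met})$. If the term does not contain $u_j$, then $f_c\le1+\rho$. If it contains $b=u_j$, then
$$f_c\le(1+\rho)\,\mu_{S'}(b\notin D),\qquad\mu_{S'}(b\notin D)\le\exp\big((1+\rho)R_b(S')\big).$$
Once this clause has been changed, it forces $b\notin D$. Each account $b$ of $u$ therefore contributes an extra factor different from 1 at most once. At most $m$ accounts contribute.

Let $k_b$ count the edge clauses of $S$ that contain $b$ and have at most three terms. A clause loses at most one term between $S$ and $S'$, so (11) holds with $k_b$ in place of $k$. There are at most $\Delta$ edge clauses at $u$, and each term contains at most one account of $u$. Hence $\sum_bk_b\le3\Delta$, and the product of the extra factors is at most $e^{q\omega(m+21)}$.

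Finally, $q\omega\le e^{-8/\Delta}\hat q$ and $\hat q\le1/(e\Delta)$. Therefore
$$\frac{1+\rho}\rho R_a\le\Delta q\omega(1+\rho)^\Delta e^{q\omega(m+21)}\le e^{-8/\Delta}\big(\Delta\hat qe^{1+m\hat q}\big)e^{21/(e\Delta)}<1.$$
This proves (8). □

## 5. NUMERICAL RESULTS

The table gives rounded values of the smallest feasible common crawling rate for two networks, from Lemma 3 and Corollary 3. It applies to all $0<s\le p$ and $0<t\le1/(\Delta+3)$.

| $\Delta$ | 0 | 2 | 3 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| Smallest rate | 50% | 82.84% | 88.66% | 93.10% | 96.47% | 99.63% |

The number of networks matters much less than the degree. In Theorem 4(a), $\Delta\hat q$ tends to $1/e\approx0.368$ as $\Delta$ grows with $g$ fixed. For $g\ge\Delta$, it equals the root $0.278\ldots$ of $ze^{1+z}=1$. For large $\Delta$, adding arbitrarily many networks thus reduces the permitted fraction of missed accounts by only about a quarter.

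## 6. CONCLUSION

We determined when independent node samples of overlapping networks, with accurate matching, can be trimmed into an exact sample of their union. For the persons alone, half of each network suffices. Once edges are released, a common crawling rate must be $1-O(1/\Delta)$. For edge rates up to $1/(\Delta+3)$, the threshold is exact for two networks and asymptotically exact for any number.

The rule (1) is explicit, but it is a sum of exponentially many terms, and we do not give an efficient implementation. The results also do not cover adaptive crawlers, friend lists that reveal uncrawled accounts, or matching errors. These extensions, and the exact threshold for three or more networks, remain open.
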